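# NP-hardness of the scalar search in dissipativity-based static output feedback design for LPV systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain-scheduled static output feedback conditions of Viana, Madeira and Alves Lima become linear matrix inequalities once a scalar $\beta$ is fixed. This paper asks which values of $\beta$ are admissible and how hard it is to find one. For plants with one scheduling parameter, $\beta$ is admissible exactly when the constant gain with all entries equal to $\beta$ is quadratically stabilizing. Deciding whether such a value exists is shown to be NP-hard, already for plants with one input, one output and two vertices. In the negative instances, every constant gain is destabilized by a periodic parameter signal, with no bound imposed on the rate of variation. The admissible set can also have $2^{\Omega(n)}$ intervals for a plant of order $n$, against at most $\lceil n/2\rceil$ in the time-invariant case. The constructions use exponentially large numbers of polynomial bit length, and they extend to $\mathcal L_2$-gain design.

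## I. Introduction

Static output feedback (SOF) stabilization of linear time-invariant (LTI) plants was recently proved NP-hard [2]–[5]. Those reductions need a growing number of gain entries. For a fixed number, the Routh–Hurwitz test and real quantifier elimination [6] give a polynomial-time algorithm. The single-input single-output (SISO) case is particularly simple, since the stabilizing gains of a plant of order $n$ form at most $\lceil n/2\rceil$ intervals [7].

For linear parameter-varying (LPV) plants, design conditions often take the form of linear matrix inequalities (LMIs) that depend on a scalar chosen by the user. Building on the dissipativity approach of [8], Viana, Madeira and Alves Lima [1] obtained such conditions for gain-scheduled SOF of rational LPV plants. Their scalar $\beta$ sits in a Finsler multiplier, and their two examples use $\beta=-1.3$ and $\beta=-29.3$. No rule for choosing it is given, and the set of admissible values does not seem to have been studied.

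Several results are related to this question. Sets of stabilizing gains with exponentially many components appear in [9], for decentralized gains with many entries. Stability analysis of switched systems with a growing number of modes is NP-hard [10], but that result does not concern quadratic stability, which is an LMI test. Closest to this work, linear programs with one free parameter in the constraint matrix are NP-hard [12], as a consequence of Matsui's theorem on multiplicative programs [11]. There the constraints are arbitrary. Here only two Lyapunov inequalities are available, and the scalar enters both through the same rank-one feedback term.

In this paper, we first show that $\beta$ is itself a controller. Whenever the LMIs of [1] are feasible, the unscheduled gain with all entries equal to $\beta$ has the same Lyapunov function and the same $\mathcal L_2$-gain bound. With one scheduling parameter the converse also holds. The main contribution is that finding this scalar is NP-hard for two-vertex SISO plants, and that its admissible set can have exponentially many intervals. Both statements remain true if quadratic stability is replaced by stability under arbitrarily fast parameter variation. To our knowledge, no earlier hardness result for quadratic stabilization applies to a single scalar gain. Strong NP-hardness is not claimed.

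Section II recalls the design conditions and some tools. Section III characterizes the admissible scalars and proves the main result. Section IV treats $\mathcal L_2$-gain performance, Section V gives examples, and Section VI concludes.

**Notation.** We write $\mathrm{He}\{A\}=A+A^\top$, and $\mathbf 1$ for an all-ones vector or matrix. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. We set $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. The letter $c$ denotes an absolute constant that may change from line to line. Complexity refers to the Turing model with rational data written in binary.

## II. Preliminaries

### A. LPV systems

Consider the plant

$$\dot x=A(\rho)x+B(\rho)u,\qquad y=C(\rho)x, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The matrices are rational in $\rho$. The signal $\rho(t)$ varies without rate bounds in a polytope $\Omega\subset\mathbb R^r$ with $N$ vertices.

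Two sets describe the constant feedback $u=\beta\mathbf 1y$. The set $\mathcal K$ consists of those $\beta$ for which some $P\succ0$ satisfies

$$\mathrm{He}\{P(A(\rho)+\beta B(\rho)\mathbf 1C(\rho))\}\prec0\quad\text{for all }\rho\in\Omega. \tag{2}$$

The set $\mathcal U$ consists of those $\beta$ for which some periodic, piecewise constant $\rho(\cdot)$ gives a closed-loop monodromy matrix of spectral radius greater than one. These two sets are disjoint.

A *two-vertex SISO plant* has $m=p=1$, constant $B$ and $C$, and

$$A(\rho)=(1-\rho)A^{(1)}+\rho A^{(2)},\qquad\rho\in[0,1].$$

### B. Differential-algebraic representation

A differential-algebraic representation (DAR) of (1) is

$$\dot x=A_1x+A_2\boldsymbol\pi+A_3u,\qquad y=C_1x+C_2\boldsymbol\pi,\qquad C_d(\rho)\boldsymbol\pi_d=0, \tag{3}$$

where $\boldsymbol\pi_d=(x,\boldsymbol\pi,u)$ and $C_d=[\Upsilon_1\ \Upsilon_2\ \Upsilon_3]$ is affine in $\rho$. We assume that $\Upsilon_2$ is invertible on $\Omega$ and that eliminating $\boldsymbol\pi$ gives (1). The vertex values of $C_d$ are written $C_{d_i}$. A two-vertex plant has the DAR given by $\boldsymbol\pi=\rho x$.

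### C. Dissipativity conditions

Let $s_i(y,u)=y^\top Q_iy+2y^\top S_iu+u^\top Ru$. Let $Y_i$ be the symmetric matrix defined by

$$\boldsymbol\pi_d^\top Y_i\boldsymbol\pi_d=2x^\top P(A_1x+A_2\boldsymbol\pi+A_3u)+x^\top H_ix-s_i(C_1x+C_2\boldsymbol\pi,u).$$

For a given $\beta$, Theorem 1 of [1] asks for $P,H_i,R\succ0$, symmetric $Q_i$, and matrices $S_i,L$ such that, for $i=1,\dots,N$,

$$Y_i+\mathrm{He}\{LC_{d_i}\}\prec0, \tag{4}$$

$$\begin{bmatrix}Q_i&S_i\\S_i^\top&R\end{bmatrix}+\mathrm{He}\{L_s[S_i^\top\ \ R]\}\prec0,\qquad L_s=[\beta\mathbf 1\ \ -I]^\top. \tag{5}$$

The scheduled gain is then $-R^{-1}\sum_i\alpha_iS_i^\top$, where the $\alpha_i$ are convex coordinates of $\rho$. We call $\beta$ *admissible* if (4)–(5) are feasible, and we write $\mathcal B$ for the set of admissible values.

### D. Finsler's Lemma and auxiliary facts

On a segment, a constant Finsler multiplier is lossless. Results of this kind are known for frequency intervals [13]. We include a proof of the version that we need.

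**Lemma 1.** *Suppose that $z^\top Yz<0$ for every nonzero $z$ annihilated by some convex combination of $C_{d_1}$ and $C_{d_2}$. Then a single $L$ satisfies $Y+\mathrm{He}\{LC_{d_i}\}\prec0$ for $i=1,2$.*

*Proof.* Otherwise, separation gives $Z_1,Z_2\succeq0$, not both zero, with $C_{d_1}Z_1+C_{d_2}Z_2=0$ and $\operatorname{tr}Y(Z_1+Z_2)\ge0$. By simultaneous diagonalization,

$$Z_1=\sum_l\alpha_lz_lz_l^\top,\qquad Z_2=\sum_l(1-\alpha_l)z_lz_l^\top,$$

with $\alpha_l\in[0,1]$ and linearly independent $z_l$. Independence gives $(\alpha_lC_{d_1}+(1-\alpha_l)C_{d_2})z_l=0$ for each $l$. Hence $\operatorname{tr}Y(Z_1+Z_2)=\sum_lz_l^\top Yz_l<0$, a contradiction. ∎

**Lemma 2.**

*(i) Let $\phi_1,\dots,\phi_M$ be real convex functions on $\mathbb R^d$. If no point satisfies $\phi_i<\eta$ for all $i$, then some convex combination of the $\phi_i$ is at least $\eta$ everywhere.*

*(ii) Let $U\in\mathbb C^{k\times k}$ satisfy $\|U-\lambda I\|\le\kappa$, where $\kappa\ge1$. If $|(U-\lambda I)v|\le\epsilon$ for a unit vector $v$, then $U$ has an eigenvalue within $\kappa\epsilon^{1/k}$ of $\lambda$.*

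Part (i) is the theorem of Fan, Glicksberg and Hoffman [14]. Part (ii) follows from $|\det(U-\lambda I)|\le\epsilon\kappa^{k-1}$.

## III. SOF Stabilization

### A. The admissible scalars

It is known that slack variables in SOF conditions can conceal a stabilizing state feedback [15]. The multiplier in (5) conceals a stabilizing output feedback.

**Theorem 1.** *Fix a DAR of (1) and a matrix $P\succ0$.*

*(i) If (4)–(5) are feasible with this $P$ and a given $\beta$, then (2) holds. Thus $\mathcal B\subseteq\mathcal K$.*

*(ii) If $r=1$, the converse holds. Thus $\mathcal B=\mathcal K$ for every DAR.*

*(iii) If $m=p=1$ and (4)–(5) hold with an arbitrary matrix in place of $L_s$, then (2) holds for some $\beta$.*

*Proof.* Convex combinations of (4) give, for all $x$, $u$ and $\rho\in\Omega$,

$$2x^\top P(A(\rho)x+B(\rho)u)+\sum_i\alpha_ix^\top H_ix\le\sum_i\alpha_is_i(C(\rho)x,u). \tag{6}$$

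The matrix $L_s^\top$ annihilates $(y,\beta\mathbf 1y)$. Hence (5) implies $s_i(y,\beta\mathbf 1y)\le0$ for all $i$, and (6) proves (i).

For (iii), take any convex weights $\alpha_i$ and put $k=-R^{-1}\sum_i\alpha_iS_i$. The corresponding combination of (5), evaluated at $(1,k)$, gives $\sum_i\alpha_is_i(1,k)<0$. Each function $s_i(1,\cdot)$ is convex, so Lemma 2(i) yields a $\beta$ with $s_i(1,\beta)<0$ for all $i$. Now (6) gives (2).

For (ii), assume (2). On the compact set of pairs $(\rho,\boldsymbol\pi_d)$ with $|\boldsymbol\pi_d|=1$ and $C_d(\rho)\boldsymbol\pi_d=0$, consider

$$2x^\top P(A_1x+A_2\boldsymbol\pi+A_3u)+\kappa^{-1}(|x|^2+|y|^2)-\kappa|u-\beta\mathbf 1y|^2. \tag{7}$$

At a point with $u=\beta\mathbf 1y$ we have $x\ne0$, because $x=0$ would force $y$, $u$ and $\boldsymbol\pi$ to vanish. The first term is then negative by (2). So at every point, (7) is negative for large $\kappa$. Since (7) is nonincreasing in $\kappa$, compactness provides one $\kappa$ that works at all points. Set

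$$H_i=\kappa^{-1}I,\qquad s_i(y,u)=\kappa|u-\beta\mathbf 1y|^2-\kappa^{-1}|y|^2.$$

Then $R=\kappa I$, and $Y_1=Y_2$ is the matrix of (7). Lemma 1 gives (4). The quadratic form in (5) equals $-\kappa|u-\beta\mathbf 1y|^2-\kappa^{-1}|y|^2$, which is negative definite. ∎

### B. Main result

Let $\mathcal F$ be a Boolean formula in conjunctive normal form, with $\nu\ge1$ variables and $\mu\ge0$ clauses of three literals. Put

$$D=2\nu+2,\qquad\mathcal G=2^{-D}\mathbb Z\cap[\tfrac14,\tfrac34].$$

**Theorem 2.** *In time polynomial in $\nu+\mu$, one can construct a two-vertex SISO plant with rational entries, of order $n\le68\nu+28\mu+116$, that has the following properties.*

*(i) If $\mathcal F$ is satisfiable, then $\mathcal B$ contains a point of $\mathcal G$. If $\mu=0$, then $\mathcal G\subseteq\mathcal B$.*

*(ii) If $\mathcal F$ is unsatisfiable, then $\mathcal U=\mathbb R$. In all cases, $\mathcal U$ contains every $\beta$ at distance at least $4^{-D}$ from $\mathcal G$.*

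*(iii) The scheduled feedback $u=(\tfrac34-\tfrac12\rho)y$ is quadratically stabilizing.*

**Corollary 1.** *For two-vertex SISO plants, it is NP-hard to distinguish $\mathcal B\neq\emptyset$ from $\mathcal U=\mathbb R$. In particular, it is NP-hard to decide whether each of the following exists:*

- *an admissible $\beta$;*
- *any multiplier $L_s$ that makes (4)–(5) feasible;*
- *a quadratically stabilizing constant gain;*
- *a constant gain that is asymptotically stabilizing for every parameter signal.*

*Under the exponential time hypothesis, none of these problems can be solved in time $2^{o(n)}$ times a polynomial in the input length.*

*Proof.* By Theorems 1 and 2, the construction reduces 3SAT to each problem. The order is $O(\nu+\mu)$, and the hypothesis excludes time $2^{o(\nu+\mu)}$ for 3SAT [16]. ∎

**Corollary 2.** *For every $\nu\ge1$, there is a two-vertex SISO plant of order at most $68\nu+116$ for which $\mathcal B$ has more than $2\cdot4^\nu$ connected components, of total length less than $4^{-\nu}$. The same holds for the set of constant gains that are asymptotically stabilizing for every parameter signal.*

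*Proof.* Take $\mu=0$. Both sets contain the $2^{D-1}+1$ points of $\mathcal G$. Both lie in the union of the disjoint open intervals of radius $4^{-D}$ around these points. ∎

Theorem 2 is proved in three steps. The formula is encoded in scalar inequalities, each inequality is turned into a Lyapunov inequality, and the resulting matrices are packed into two vertices.

### C. From a formula to scalar inequalities

Let $T(\tau)=\min\{2\tau,2-2\tau\}$ and $\psi(\tau)=\tau(1-\tau)$. A truth assignment will be stored in the orbit of $\beta$ under $T$. The expansion of a parabola in iterates of $T$ is classical; see [17], and [18] for its linear relaxations. Forcing a relaxation to be tight through one product constraint follows the idea of [11].

Introduce real variables $\sigma,t_0,\dots,t_D$ and the linear forms

$$\ell_j^+=2t_{j-1}-t_j,\qquad\ell_j^-=2\sigma-2t_{j-1}-t_j.$$

Attach $\ell_{2k+1}^+$ to the $k$th Boolean variable and $\ell_{2k+1}^-$ to its negation. Consider the constraints

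$$\begin{gathered}t_j\ge0,\quad\ell_j^+\ge0,\quad\ell_j^-\ge0\qquad(1\le j\le D),\\ \tfrac14\sigma\le t_0\le\tfrac34\sigma,\qquad\sum_{j=1}^D4^{-j}t_j\ge1,\\ \text{the three forms of each clause have sum at least }\sigma.\end{gathered} \tag{8}$$

Add two more variables, and let $\xi=(\sigma,t_0,\dots,t_D,v_1,v_2)\in\mathbb R^d$ with $d=D+4$. Define

$$\phi_1=(1-\beta)v_1^2-2v_1+t_0,\qquad\phi_2=\beta v_2^2-2v_2+\sigma-t_0.$$

Write (8), without rescaling, as $\phi_i\le0$ for $i=3,\dots,M$. Then

$$\phi_i(\xi)=\xi^\top W_i\xi+g_i^\top\xi+h_i,\qquad0<|g_i|\le10,\quad|h_i|\le1.$$

The matrices $W_i$ are diagonal and vanish for $i\ge3$. Set $\eta=2^{-6D-4}$.

**Lemma 3.**

*(i) If $\mathcal F$ is satisfiable, then for some $\beta\in\mathcal G$ there is a $\xi\in[0,8]^d$ with $\phi_i(\xi)\le0$ for all $i$. If $\mu=0$, this holds for every $\beta\in\mathcal G$.*

*(ii) Let $\beta\in\mathbb R$. If $\mathcal F$ is unsatisfiable or $\operatorname{dist}(\beta,\mathcal G)\ge4^{-D}$, then there are convex weights $\lambda_i$ with $\sum_i\lambda_i\phi_i\ge\eta$ on $\mathbb R^d$.*

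*Proof.* Let $\tau_0,\dots,\tau_D\in[0,1]$ and put $T_j=T(\tau_{j-1})$. Since $4\psi(\tau_{j-1})=2T_j-T_j^2$, telescoping gives

$$\psi(\tau_0)=\sum_{j=1}^D4^{-j}\tau_j+\sum_{j=1}^D4^{-j}(T_j-\tau_j)(2-T_j-\tau_j)+4^{-D}\psi(\tau_D). \tag{9}$$

Note also that $T^D(\tau)\in\{0,1\}$ exactly when $\tau\in2^{-D}\mathbb Z$.

(i) For $\beta\in\mathcal G$, put

$$\tau_j=T^j(\beta),\quad\sigma=1/\psi(\beta),\quad t_j=\sigma\tau_j,\quad v_1=1/(1-\beta),\quad v_2=1/\beta.$$

All entries of $\xi$ lie in $[0,16/3]$, and $\phi_1=\phi_2=0$. By (9), the first two lines of (8) hold. This settles the case $\mu=0$.

Now take a satisfying assignment. The map $T^2$ sends each quarter of $[0,1]$ onto $[0,1]$. Working backwards from $\tau_D=0$, choose an orbit with $\tau_{2k}\ge\frac34$ if the $k$th variable is true, $\tau_{2k}\le\frac14$ if it is false, and $\tau_0\in[\frac14,\frac12]$. Then $\beta=\tau_0$ belongs to $\mathcal G$. The form of every true literal is at least $\sigma$, so the clause constraints hold.

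(ii) Discard $\phi_2$ if $\beta\le0$, and discard $\phi_1$ if $\beta\ge1$. The remaining functions are convex. Suppose that they are all less than $\eta$ at some point. We show that $\mathcal F$ is then satisfiable and $\operatorname{dist}(\beta,\mathcal G)<4^{-D}$. The claim follows from Lemma 2(i), with weight zero on a discarded function.

The point $\sigma=16$, $t_0=\dots=t_D=8$ satisfies (8) with slack at least one. Average the given $(\sigma,t)$ with this point, using weights $1/(1+\eta)$ and $\eta/(1+\eta)$. The new point satisfies (8) exactly. Minimizing $\phi_1$ over $v_1$ and $\phi_2$ over $v_2$ shows that it also satisfies

$$t_0\le\frac1{1-\beta}+9\eta\ \text{ if }\beta<1,\qquad\sigma-t_0\le\frac1\beta+9\eta\ \text{ if }\beta>0. \tag{10}$$

From (8) we get $0\le t_j\le\sigma$ and $\sigma\ge3$. Put $\tau_j=t_j/\sigma$, so that $\tau_j\le T_j$ for $j\ge1$. By (9),

$$1\le\sigma\psi(\tau_0)=t_0(1-\tau_0)=(\sigma-t_0)\tau_0. \tag{11}$$

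Hence $t_0$ and $\sigma-t_0$ are at least $4/3$, and (10) forces $0<\beta<1$. Combining (10) and (11) gives

$$1-\tau_0\ge\frac{(1-\beta)\sigma\psi(\tau_0)}{1+9\eta},\qquad\tau_0\ge\frac{\beta\sigma\psi(\tau_0)}{1+9\eta}.$$

It follows that $\sigma\psi(\tau_0)\le1+9\eta$ and $|\tau_0-\beta|\le9\eta$.

The second sum and the last term of (9) therefore add up to at most $3\eta$. Let $\chi=2^D\sqrt{3\eta}$, which is less than $4^{-D}/2$. Since $2-T_j-\tau_j\ge T_j-\tau_j$, we obtain

$$0\le T_j-\tau_j\le\chi,\qquad\min\{\tau_D,1-\tau_D\}\le\chi.$$

In particular, $\min\{\ell_j^+,\ell_j^-\}=\sigma(T_j-\tau_j)<\sigma/3$. We may thus consistently declare true every literal whose form is at least $\sigma/3$. Each clause contains such a literal, so $\mathcal F$ is satisfiable.

Finally, let $\bar\tau_D\in\{0,1\}$ be nearest to $\tau_D$. Let $\bar\tau_{j-1}$ be the preimage of $\bar\tau_j$ under $T$ in the same half of $[0,1]$ as $\tau_{j-1}$. Then

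$$|\bar\tau_{j-1}-\tau_{j-1}|\le\tfrac12(|\bar\tau_j-\tau_j|+\chi),$$

so $|\bar\tau_0-\tau_0|\le\chi$. The point $\bar\tau_0$ lies in $2^{-D}\mathbb Z$ and within $\chi$ of $[\frac14,\frac34]$, hence in $\mathcal G$. Its distance from $\beta$ is at most $\chi+9\eta<4^{-D}$. ∎

### D. From scalar inequalities to Lyapunov inequalities

Each variable $\xi_j$ now becomes the off-diagonal entry of a $2\times2$ Lyapunov block, acting on a pair of coordinates $(a_j,b_j)$. Let $I_i$ be the support of $g_i$, and let $E_i$ be the coordinate projector onto $I_i$. Put

$$f_i=E_i\mathbf 1/|I_i|,\qquad\Pi_i=E_i-|I_i|f_if_i^\top,\qquad\hat h_i=h_i-\eta/2.$$

Then $\Pi_i$ is an orthogonal projector, $\Pi_i\mathbf 1=0$ and $f_i^\top\mathbf 1=1$. Let $\varepsilon=\eta^3$, $\delta=\eta\varepsilon^2/(4d)$ and $X=\operatorname{diag}(\xi)$. On vectors $\zeta=(a,b)\in\mathbb R^{2d}$ define

$$F_i(\beta)=\begin{bmatrix}-\Pi_i+\varepsilon^2\hat h_if_if_i^\top&-\frac\varepsilon2f_ig_i^\top\\ \frac\varepsilon2g_if_i^\top&-W_i-\varepsilon E_i\end{bmatrix},\qquad P_\xi=\begin{bmatrix}I&2\varepsilon X\\2\varepsilon X&I\end{bmatrix}.$$

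The matrix $F_i$ involves only the pairs with $j\in I_i$, and $\|F_i\|\le2+|\beta|$.

**Lemma 4.**

*(i) Let $\beta\in[0,1]$, $\xi\in[0,8]^d$ and $\phi_i(\xi)\le0$. Then $\zeta^\top P_\xi F_i\zeta\le-\delta|\zeta|^2$ whenever $a$ and $b$ are supported on $I_i$.*

*(ii) Let $\beta\in\mathbb R$, and let convex weights $\lambda_i$ satisfy $\sum_i\lambda_i\phi_i\ge\eta$ on $\mathbb R^d$. Then $\sum_i\lambda_iF_i$ has a real eigenvalue greater than $\delta$.*

*Proof.* (i) Drop the index $i$. Put $\bar a=f^\top a$ and $\tilde a=\Pi a$, so that $Xa=\bar aE\xi+X\tilde a$. Since $W\succeq0$,

$$-b^\top Wb-2\varepsilon a^\top XWb\le\varepsilon^2a^\top XWXa.$$

Expanding the quadratic form and using this bound, we find

$$\zeta^\top P_\xi F\zeta\le-|\tilde a|^2-\varepsilon|b|^2+\varepsilon^2\bar a^2(\phi(\xi)-\eta/2)+\mathcal R,$$

where

$$\begin{aligned}\mathcal R={}&\varepsilon^2\bar a(g+2W\xi)^\top X\tilde a+\varepsilon^2\tilde a^\top XWX\tilde a-2\varepsilon^2a^\top Xb\\&-2\varepsilon b^\top X\tilde a+\varepsilon^2(2\varepsilon\hat h\bar a-g^\top b)\,b^\top Xf.\end{aligned}$$

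Let $\mathcal N^2=|\tilde a|^2+\varepsilon|b|^2+\varepsilon^2\bar a^2$, and note that $|\zeta|^2\le d\mathcal N^2/\varepsilon^2$. In absolute value, the five terms of $\mathcal R$ are at most $208$, $64$, $16$, $16$ and $112$ times $\sqrt{d\varepsilon}\,\mathcal N^2$. Since $D\ge4$, we have $\sqrt{d\varepsilon}\le2^{-12}\eta$, so $|\mathcal R|\le\eta\mathcal N^2/4$. Therefore

$$\zeta^\top P_\xi F\zeta\le-\eta\mathcal N^2/4\le-\delta|\zeta|^2.$$

(ii) Let $\bar W,\bar g,\bar h$ be the $\lambda$-averages of $W_i,g_i,h_i$. The averaged function is bounded below, so $\bar W\succeq0$. We have

$$\sum_i\lambda_iF_i=\begin{bmatrix}-\Lambda&-G^\top\\G&-\widetilde W\end{bmatrix},$$

where $\Lambda$ is symmetric, $\mathbf 1^\top\Lambda\mathbf 1=-\varepsilon^2(\bar h-\eta/2)$, $G\mathbf 1=\varepsilon\bar g/2$ and $\widetilde W\succeq\bar W$. By a Schur complement, $s>0$ is an eigenvalue exactly when the symmetric matrix

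$$Z(s)=sI+\Lambda+G^\top(sI+\widetilde W)^{-1}G$$

is singular. The hypothesis gives

$$\bar h-\tfrac14\bar g^\top(sI+\widetilde W)^{-1}\bar g=\min_\xi\{\xi^\top(sI+\widetilde W)\xi+\bar g^\top\xi+\bar h\}\ge\eta.$$

Hence $\mathbf 1^\top Z(\delta)\mathbf 1\le\delta d-\varepsilon^2\eta/2<0$. Since $Z(s)\succ0$ for large $s$, its least eigenvalue vanishes at some $s>\delta$. ∎

### E. Reduction to two vertices and proof of Theorem 2

We place the matrices $F_i$ in separate diagonal blocks and use fast rotations to carry the state from one block to another. This is a continuous-time relative of the block-and-shift device of [19]. Separated frequencies are also used, in a different way, in [3].

**Construction.** A *cell* of the variable $j$ is a copy of the plane $(a_j,b_j)$. Let $o_j$ be the number of indices $i\ne2$ with $j\in I_i$, and let $m_j$ be the least integer with $2^{m_j}\ge o_j+2$. The variable $j$ receives one *outer* cell and $2^{m_j}$ *inner* cells. The inner cells are labelled as follows:

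- one *work* cell $(i,j)$ for each $i\ne2$ with $j\in I_i$;
- one *dock*;
- all others, of which there is at least one, are *idle*.

The state space is the orthogonal sum of all cells. Counting the terms in (8) and $\phi_1$ gives $\sum_jo_j\le7D+7\mu+6$. Thus

$$n\le\sum_j(4o_j+6)\le68\nu+28\mu+116.$$

Also $M\le n$ and $2d\le n$.

Index the inner cells of $j$ by bit strings, and identify their sum with $(\mathbb R^2)^{\otimes m_j}\otimes\mathbb R^2$. For $l\le m_j$, let $J_{jl}$ act as $J$ on the $l$th factor and as the identity on the others. Number all pairs $(j,l)$ by distinct consecutive integers $\kappa_{jl}=2,3,\dots$. Put $\omega=2^{c_0n^3}$, where $c_0$ is a sufficiently large absolute integer.

Define two block-diagonal matrices by the following table. Each $F_i$ is restricted to the pairs in $I_i$.

| Blocks | $\mathcal A_1(\beta)$ | $\mathcal A_2(\beta)$ |
|---|---|---|
| active | $F_i(\beta)$ on the work cells $(i,j)$, $j\in I_i$, for each $i\ne2$ | $F_2(\beta)$ on the outer cells with $j\in I_2$ |
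| resting | $-\omega^{-1}I$ on the idle cells | $-\omega^{-1}I$ on the other outer cells |
| fast | $\omega^2J\otimes I_2-\omega I$ on the pair (dock, outer) of each $j$ | $\sum_l\omega^{\kappa_{jl}}J_{jl}-\omega I$ on the inner cells of each $j$ |

Let $e_1$ be the unit vector along the $b$-coordinate of the work cell $(1,v_1)$. Let $e_2$ be the corresponding vector for the outer cell of $v_2$. Then

$$\mathcal A_1(\beta)=\mathcal A_1(0)+\beta e_1e_1^\top,\qquad\mathcal A_2(\beta)=\mathcal A_2(0)-\beta e_2e_2^\top.$$

The plant is

$$A^{(k)}=\mathcal A_k(0),\qquad B=e_1+e_2,\qquad C=(e_1-e_2)^\top. \tag{12}$$

Its entries have $O(n^4)$ bits and are computable in polynomial time.

The closed-loop matrix at vertex $k$ is $\hat A_k(\beta)=\mathcal A_k(\beta)+\beta N_k$, where $N_1=BC-e_1e_1^\top$ and $N_2=BC+e_2e_2^\top$. Write $x_a,x_r,x_f$ for the active, resting and fast parts of $x$ at that vertex. Every term of $N_k$ has $e_{3-k}$ as a factor, and this vector is fast at vertex $k$. Hence

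$$|v^\top N_kx|\le2(|v_f||x|+|v||x_f|). \tag{13}$$

Moreover, $N_k$ does not involve the resting coordinates.

**Proof of (i) and (iii).** Let $\xi\in[0,8]^d$ satisfy (8). Suppose that $\phi_k(\xi)\le0$ for $\beta=\beta_k\in[0,1]$, $k=1,2$. Let $P$ act on every cell of $j$ as

$$\begin{bmatrix}1&2\varepsilon\xi_j\\2\varepsilon\xi_j&1\end{bmatrix}.$$

Then $\frac12I\preceq P\preceq2I$, and $P$ commutes with the skew-symmetric parts of the fast blocks. Lemma 4(i), inequality (13) and $\omega\ge128/\delta$ give

$$\begin{aligned}x^\top P\hat A_k(\beta_k)x&\le-\delta|x_a|^2-\frac{|x_r|^2}{2\omega}-\frac\omega2|x_f|^2+8|x_f|(|x_a|+|x_f|)\\&\le-\frac{|x|^2}{2\omega}.\end{aligned} \tag{14}$$

Take $\beta_1=\beta_2=\beta$ and $\xi$ from Lemma 3(i). Then $\beta\in\mathcal K$, and Theorem 1(ii) proves (i).

For (iii), take $\sigma=8$, all other entries of $\xi$ equal to $4$, $\beta_1=\frac34$ and $\beta_2=\frac14$. These values meet the hypotheses above for every formula. The scheduled closed-loop matrix is $(1-\rho)\hat A_1(\beta_1)+\rho\hat A_2(\beta_2)$, so (14) applies.

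**Proof of (ii).** Let $\beta$ satisfy the hypothesis of Lemma 3(ii), with weights $\lambda_i$. We show that $\beta\in\mathcal U$.

*Step 1: large gains.* Let $G_k(s)=C(sI-A^{(k)})^{-1}B$. This function has no poles in $[6,\infty)$ and tends to zero at infinity. Since $e_1$ and $e_2$ lie in different blocks,

$$G_k(s)=e_1^\top(sI-A^{(k)})^{-1}e_1-e_2^\top(sI-A^{(k)})^{-1}e_2.$$

At vertex $k$, the vector $e_k$ lies in a block of norm at most $2$. The Neumann series then gives $e_k^\top(6I-A^{(k)})^{-1}e_k\ge1/12$. The other term has modulus at most $1/\omega$. Thus $G_1(6)\ge1/16$ and $G_2(6)\le-1/16$.

If $|\beta|>16$, one of the functions $1-\beta G_k$ therefore vanishes in $(6,\infty)$. That vertex is unstable, and a constant parameter signal shows that $\beta\in\mathcal U$. From now on, $|\beta|\le16$, so $\|F_i\|\le18$.

*Step 2: the terms $N_k$ are negligible.* Fix a switching signal between the two vertices, of duration at most one. Let $\Phi$ and $\Phi_0$ be its transition matrices for the pairs $\hat A_k(\beta)$ and $\mathcal A_k(\beta)$. We claim that

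$$\|\Phi\|,\|\Phi_0\|\le c,\qquad\|\Phi-\Phi_0\|\le c\,\omega^{-1/2}. \tag{15}$$

We have $v^\top\mathcal A_kv\le18|v|^2-\omega|v_f|^2$, which bounds $\Phi_0$. Let $x$ and $x^0$ be the two trajectories from the same unit vector. By (13),

$$\tfrac12\tfrac d{dt}|x|^2\le19|x|^2-\tfrac\omega2|x_f|^2.$$

Hence $|x|\le c$ and $\int|x_f|^2dt\le c/\omega$. The difference $v=x-x^0$ obeys $\dot v=\mathcal A_kv+\beta N_kx$, so

$$\tfrac12\tfrac d{dt}|v|^2\le19|v|^2+256|x|^2/\omega+256|x_f|^2.$$

Gronwall's inequality gives (15).

*Step 3: moving the state between blocks.* A *placement* chooses one cell for each variable, and so defines an isometry $\iota:\mathbb R^{2d}\to\mathbb R^n$. Let $\iota_0$ choose the docks and $\iota_2$ the outer cells. For the other indices $i$, let $\iota_i$ choose the work cell $(i,j)$ when $j\in I_i$, and an idle cell otherwise. Three operations are available.

(a) Take $k=2$ if $i=2$, and $k=1$ for the other $i\ge1$. Then $\|e^{\mathcal A_kt}\iota_i-\iota_ie^{F_it}\|\le t/\omega$.

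(b) Vertex 1 maps $\iota_0$ to $e^{-\omega t}\iota_2$ in time $t=\pi/(2\omega^2)$. It maps $\iota_2$ to $e^{-\omega t}\iota_0$ in time $t=3\pi/(2\omega^2)$.

(c) If $\iota$ and $\iota'$ use only inner cells, then $\|e^{\mathcal A_2t}\iota-\iota'\|\le cn/\omega$ for some $t\in[0,4\pi/\omega^2]$.

Statements (a) and (b) follow directly from the table. For (c), note that a rotation of one tensor factor by $0$, $\pi/2$ or $3\pi/2$ changes that bit as required, with positive sign. Let $\theta_\kappa$ be the required angle for the factor numbered $\kappa$. Choose successively $d_\kappa\in[0,2\pi\omega^{-\kappa})$ such that

$$\omega^\kappa(d_2+\dots+d_\kappa)\equiv\theta_\kappa\pmod{2\pi},$$

and let $t=\sum_\kappa d_\kappa$. The later summands alter each angle by at most $4\pi/\omega$, and $1-e^{-\omega t}\le4\pi/\omega$. The rotations commute, so (c) follows.

*Step 4: a destabilizing period.* Let $0<\Delta\le\frac12$. For $i=1,\dots,M$, run operation (a) for time $\Delta\lambda_i$. Then move from $\iota_i$ to $\iota_{i+1}$, where $\iota_{M+1}=\iota_1$. Each move uses (c), together with (b) when $\iota_2$ is involved. The signal has at most $3n$ pieces, and its duration is at most one. Put

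$$\Psi=e^{\Delta\lambda_MF_M}\cdots e^{\Delta\lambda_1F_1}.$$

All partial products have norm at most $c$. Telescoping and (15) give the first estimate below, and expanding the exponentials gives the second:

$$\|\Phi\iota_1-\iota_1\Psi\|\le cn^2\omega^{-1/2},\qquad\Big\|\frac{\Psi-I}\Delta-\sum_i\lambda_iF_i\Big\|\le c\Delta.$$

Apply Lemma 2(ii) to both estimates, using Lemma 4(ii) and $n^{2/n}\le3$. For an absolute constant $c_1\ge1$, we obtain two facts:

- $(\Psi-I)/\Delta$ has an eigenvalue with real part at least $\delta-c_1\Delta^{1/n}$;
- every eigenvalue of $\Psi$ lies within $c_1\omega^{-1/(2n)}$ of an eigenvalue of $\Phi$.

Choose $\Delta=(\delta/(2c_1))^n$. Then $\Psi$ has an eigenvalue of modulus at least $1+\Delta\delta/2$. Hence $\Phi$ has spectral radius greater than one, provided that

$$\omega>(2c_1/\delta)^{2n(n+1)}.$$

Since $\log(1/\delta)=O(n)$, this inequality and the earlier lower bounds on $\omega$ all hold for a large absolute $c_0$. Repeating the signal periodically shows that $\beta\in\mathcal U$. This completes the proof of Theorem 2. ∎

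**Remark 1.** Time variation is essential. If $\rho$ is an unknown constant, the existence of a robustly stabilizing scalar gain is a first-order sentence in the two variables $(\beta,\rho)$. It is then decidable in polynomial time [6].

**Remark 2.** For a two-vertex SISO plant, $\mathcal K$ is the projection of the real algebraic set

$$\mathrm{He}\{(I+U_0^2)(A^{(k)}+\beta BC)\}+I+U_k^2=0,\qquad k=1,2,$$

with $U_0,U_1,U_2$ symmetric. A set defined by cubic equations in $q$ variables has at most $3\cdot5^{q-1}$ components [20]. The largest possible number of admissible intervals therefore lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$.

## IV. $\mathcal L_2$-gain Performance

Consider now a plant with a disturbance $w$ and a controlled output $z$:

$$\dot x=Ax+Bu+B_ww,\qquad z=A_zx+B_zu+D_zw,\qquad y=Cx+D_yw.$$

All matrices are rational in $\rho$. Theorem 2 of [1] imposes (4)–(5), with Lyapunov matrix $\operatorname{diag}(P,I,I)$, on an auxiliary system with state $(x,w,\hat z)$. Its additional equations are $\dot w=-\frac\gamma2w$ and $\dot{\hat z}=z-\frac\gamma2\hat z$. We call these conditions the *performance LMIs*.

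**Theorem 3.** *If the performance LMIs are feasible for $\beta$, $\gamma>0$ and $P\succ0$, then the constant feedback $u=\beta\mathbf 1y$ satisfies*

$$2x^\top P\dot x+\gamma^{-1}|z|^2-\gamma|w|^2<0 \tag{16}$$

*for all $(x,w)\ne0$ and $\rho\in\Omega$. It is therefore stabilizing, with $\mathcal L_2$-gain at most $\gamma$. If $r=1$, condition (16) is also sufficient for feasibility.*

*Proof.* Theorem 1 holds for a fixed Lyapunov matrix, so it applies to $\operatorname{diag}(P,I,I)$. For the auxiliary system, (2) states that

$$2x^\top P\dot x-\gamma|w|^2+2\hat z^\top z-\gamma|\hat z|^2$$

is negative definite in $(x,w,\hat z)$. Maximizing over $\hat z$ shows that this is equivalent to (16). Setting $w=0$ gives stability, and integrating (16) gives the gain bound. ∎

### A. Optimization problem

Let $\gamma^*(\beta)$ be the infimum of $\gamma$ subject to the performance LMIs, with value $\infty$ if they are infeasible. This is the quantity computed in [1] for a chosen $\beta$.

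**Corollary 3.** *For two-vertex SISO plants with scalar $w$ and $z$, it is NP-hard to distinguish $\inf_\beta\gamma^*(\beta)\le1$ from $\inf_\beta\gamma^*(\beta)=\infty$.*

*Proof.* Equip (12) with $B_w=B/(8\omega)$, $z=Cx/(8\omega)$ and $D_y=0$. Suppose that $\mathcal F$ is satisfiable, and take $\beta$ and $P$ from the proof of Theorem 2(i). For $\gamma=1$, estimate (14) bounds the left side of (16) by

$$-\Big(\frac1\omega-\frac{10}{64\omega^2}\Big)|x|^2-|w-B_w^\top Px|^2.$$

This form is negative definite, so $\gamma^*(\beta)\le1$ by Theorem 3. If $\mathcal F$ is unsatisfiable, no constant gain is stabilizing, and Theorem 3 gives $\gamma^*(\beta)=\infty$ for all $\beta$. ∎

## V. Examples

### A. Example 1

The table lists the designs reported in [1]. The values are quoted from that paper and have not been recomputed.

| Example in [1] | $\beta$ | Vertex gains | $\gamma$ |
|---|---|---|---|
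| 1 | $-1.3$ | $-1.2669,\ -1.3145$ | $1.3493$ |
| 2 | $-29.3$ | $-29.0522,\ -29.2994$ | $5.2637$ |

By Theorem 3, the certificates behind these designs also prove the same bounds for $u=-1.3y$ and $u=-29.3y$. Neither controller needs a measurement of $\rho$.

For the first plant, stability can be checked by hand. With $u=-1.3y$, the closed-loop matrix is

$$\begin{bmatrix}a(\rho)-2.6&b(\rho)\\-0.3&-1\end{bmatrix},\qquad a(\rho)=\frac{\rho^2+\rho}{\rho+2},\quad b(\rho)=\frac{3\rho+4}{\rho+2}.$$

On $[-1.5,1.5]$ we have $a\le1.5$ and $-1\le b\le17/7$. For $P=\operatorname{diag}(1,2)$, the matrix in (2) has diagonal entries at most $-2.2$ and $-4$. Its off-diagonal entry has modulus less than $2$, so it is negative definite.

### B. Example 2

Take $\nu=20$ and $\mu=0$ in Theorem 2. The plant has at most $1476$ states. An LTI plant of this size has at most $738$ intervals of stabilizing gains [7]. Here $\mathcal B$ has more than $2^{41}$ intervals, of total length less than $2^{-40}$.

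Every multiple of $2^{-42}$ in $[\frac14,\frac34]$ is admissible. The midpoint of any two consecutive such gains is destabilized by a periodic parameter signal. The same plant is quadratically stabilized by the affine schedule $K(\rho)=\frac34-\frac12\rho$.

## VI. Conclusion

An admissible scalar in the conditions of [1] already defines a robust constant controller, and for one scheduling parameter the two notions coincide under quadratic stability. Deciding whether such a scalar exists is NP-hard for two-vertex SISO plants, even when a stabilizing affine schedule is known. The admissible set can have exponentially many intervals. For SISO plants, freeing the multiplier $L_s$ does not remove the hardness.

The constructions rely on widely separated time scales and on fast parameter variation. They leave open the complexity for data of polynomial magnitude or under moderate rate bounds. The exact growth of the number of intervals, between $2^{\Omega(n)}$ and $2^{O(n^2)}$, also remains open.
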